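\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket,algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{States with one diagonal layer are quasi-polynomially PAC-learnable
in the Clifford hierarchy and LPN-hard outside it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocchetto (2018) proved that stabiliser states are efficiently Probably Approximately Correct (PAC)-learnable from Pauli expectation values, and asked how learnability relates to classical simulation. We answer this question for states prepared by a layer of diagonal gates, taken from a fixed finite set, between two Clifford circuits. If the gates belong to the Clifford hierarchy, a classical predictor with accuracy $\gamma$ can be learned under any distribution in time $n^{\mathrm{polylog}(1/\gamma)}$, however many gates and ancillas were used. Our lower bounds assume that learning parity with noise (LPN) is subexponentially hard at low noise. A single type of gate from outside the hierarchy then raises the cost to $2^{n^{\Omega(1)}}$, even at constant accuracy and with exact data, and time $\mathrm{poly}(n,1/\gamma)$ is possible only for Clifford gates. Under the same assumption, states prepared by Clifford gates and $t$ $T$ gates take time $n^{\Theta(t)}$ to learn to accuracy $2^{-t}$, which answers a question of Anshu and Arunachalam. The main algorithm rests on a structure theorem: the bias of a polynomial of bounded degree is uniformly approximated by a decision list of low degree in its coefficients.
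\end{abstract}

\section{Introduction}

Aaronson showed that $O(n)$ examples are enough to predict most measurements on an $n$-qubit state, provided that examples and predictions follow the same distribution~\cite{Aar}. His theorem bounds the amount of data and leaves open when the predictions can be computed quickly. Rocchetto gave an efficient algorithm for stabiliser states under Pauli measurements~\cite{Roc}. Since it borrows its tools from the simulation of Clifford circuits, he asked whether simulation and learning are connected more generally.

The natural test is to add non-Clifford gates in a way that preserves simulability. One option is to add few of them: a circuit with $t$ $T$ gates can be simulated in time $2^{O(t)}\mathrm{poly}(n)$~\cite{AG}. The complexity of PAC-learning its output is Question~13 in the survey of Anshu and Arunachalam~\cite{AA}, and is also raised in~\cite{BMEL}. Another option is to add many gates, but only in one diagonal layer. Pauli expectation values can then be estimated to inverse-polynomial accuracy in time polynomial in the circuit size, whichever diagonal gates are used~\cite{ZZ}. This second family contains hypergraph states and the outputs of IQP and $T$-depth-one circuits. Its members may have no Pauli stabilisers apart from the identity, so the algorithm of~\cite{Roc} has no group to reconstruct.

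In this paper we classify the finite sets of diagonal gates by the cost of learning such one-layer states. The dividing line is the Clifford hierarchy. At every fixed level we learn a classical predictor with accuracy $\gamma$ in time $n^{\mathrm{polylog}(1/\gamma)}$, which is quasi-polynomial at inverse-polynomial accuracy. Outside the hierarchy, assuming that low-noise LPN is subexponentially hard, constant accuracy already costs $2^{n^{\Omega(1)}}$. Thus phase gates of angle $\pi/8$ and $\pi/3$, which the simulation algorithm treats alike, behave very differently for a learner. Under the same assumption we determine the exponent of the running time for $t$ $T$ gates at accuracy $2^{-t}$ up to a constant factor, and for $T$-depth one up to a factor $O((\log\log(1/\gamma))^3)$. We also show that diagonality matters: the full third level is LPN-hard at constant accuracy.

Section~\ref{sec:pac} describes the model, a general learning algorithm and earlier work. Section~\ref{sec:hier} expresses Pauli expectation values as biases of polynomials. Section~\ref{sec:learn} states the main theorems and proves the upper bounds, and Section~\ref{sec:hard} proves the lower bounds. Open questions are collected in Section~\ref{sec:conc}.

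\section{Learning from Pauli measurements in the PAC model}
\label{sec:pac}

For $x=(a,b)\in\F^{2n}$ let $W_x=i^{\sum_j a_jb_j}X^aZ^b$ be the corresponding Hermitian Pauli operator, and let $f_\rho(x)=\Tr(W_x\rho)$. The POVM elements $(I\pm W_x)/2$ have expected values $(1\pm f_\rho(x))/2$, so we may work with $f_\rho$. Logarithms are in base two, $[m]=\{1,\dots,m\}$, and $0<\gamma\le 1/2$.

\begin{definition}
A class of states is \emph{learnable to accuracy $\gamma$ in time $\tau$} if a classical algorithm does the following for every $n$-qubit state $\rho$ in the class, every distribution $\mathcal D$ on $\F^{2n}$ and all $\varepsilon,\delta>0$. Given independent examples $(x,f_\rho(x))$ with $x\sim\mathcal D$, it runs in time $\tau\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs a classical circuit $h$ such that
\[
\Pr_{x\sim\mathcal D}\big[\,|h(x)-f_\rho(x)|>\gamma\,\big]\le\varepsilon .
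\]
\end{definition}

Unlike~\cite{Roc}, we do not require $h$ to come from a density matrix. Our algorithms use this freedom, and our lower bounds hold in spite of it. All our upper bounds follow from one criterion.

\begin{definition}[Condition for learnability]
A function $f:\F^\nu\to\mathbb C$ is \emph{$(D,\gamma)$-peelable} if, for every non-empty $\Omega\subseteq\F^\nu$, there are a polynomial $P:\F^\nu\to\F$ of degree at most $D$ and a number $v$ such that $\{x\in\Omega:P(x)=1\}$ is non-empty and $|f(x)-v|\le\gamma$ on this set.
\end{definition}

Repeatedly removing such sets approximates $f$ by a decision list. We learn it with Rivest's greedy method~\cite{Riv}, finding each test by linear algebra, in the manner of the nested closure algorithm of Helmbold, Sloan and Warmuth~\cite{HSW}. Let $\mathcal A=\gamma\mathbb Z\cap[-1,1]$.

\begin{algorithm}[H]
\caption{Learning}
\label{alg:learn}
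\textbf{Input:} training set $\mathcal T$, degree $D$, parameter $\gamma$\\
\textbf{Output:} ordered list $\mathcal L$, initially empty
\begin{algorithmic}[1]
\While{$\mathcal T$ is not empty}
\State find $v\in\mathcal A$ and $P$ of degree at most $D$ such that $P=1$ on some example in $\mathcal T$, and $P=0$ on every example in $\mathcal T$ whose label differs from $v$ by more than $3\gamma$
\State append $(P,v)$ to $\mathcal L$ and delete from $\mathcal T$ the examples with $P=1$
\EndWhile
\end{algorithmic}
\end{algorithm}

The prediction $h(x)$ is the value $v$ of the first pair $(P,v)$ in $\mathcal L$ with $P(x)=1$, or $0$ if there is none.

\begin{lemma}
\label{lem:learn}
If $f_\rho$ is $(D,\gamma)$-peelable for every $\rho$ in a class, then the class is learnable to accuracy $4\gamma$ in time $\mathrm{poly}(n^{D+1},1/\gamma)$. The labels only need to be correct to within $\gamma$.
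\end{lemma}

\begin{proof}
Apply peelability to the points remaining in $\mathcal T$. As $f_\rho$ takes values in $[-1,1]$, we may take $v\in[-1,1]$. Moving $v$ to the nearest point of $\mathcal A$ gives a pair that is valid in line~2. To find a valid pair, consider each $v\in\mathcal A$ in turn. The conditions $P=0$ are linear in the $M\le(2n+1)^D$ coefficients of $P$, so we can compute a basis of the solutions and test each basis element on $\mathcal T$.

Each chosen polynomial equals $1$ on the examples deleted in its own round and $0$ on those deleted later. The chosen polynomials are therefore linearly independent, and there are at most $M$ rounds. On every training point $|h-f_\rho|\le4\gamma$.

There are at most $(1+2^M|\mathcal A|)^M$ possible lists. A list that errs by more than $4\gamma$ with probability above $\varepsilon$ avoids such an error on $m$ independent points with probability at most $e^{-\varepsilon m}$. By the union bound, $m=O((M^2+M\log(1/\gamma)+\log(1/\delta))/\varepsilon)$ examples suffice.
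\end{proof}

Much of the work that followed~\cite{Roc} in this model has found obstacles. Gollakota and Liang showed that stabiliser states are LPN-hard to learn under classification noise~\cite{GL}, whereas our lower bounds use exact labels. Bittel, Mele, Eisert and Leone proved NP-hardness for free-fermionic states~\cite{BMEL}, and Liang did so for Clifford circuits~\cite{Lia}. Both results require the hypothesis to belong to the target class. On the positive side, Yoganathan formulated a condition under which a simulation algorithm yields a learner~\cite{Yog}.

A separate line of work gives the learner copies of the state to measure as it wishes. Phase states of bounded degree can then be identified efficiently~\cite{ABDY}, and states with $t$ $T$ gates can be learned in time $\mathrm{poly}(n,2^t)$~\cite{GIKL,LOH}. These algorithms depend on choosing the measurements, which a PAC learner cannot do.

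\section{The Clifford hierarchy and phase polynomials}
\label{sec:hier}

The first level $\mathcal C_1$ of the Clifford hierarchy~\cite{GC} consists of the Pauli operators up to phase. A unitary $U$ lies in $\mathcal C_d$ if $UWU^\dagger\in\mathcal C_{d-1}$ for every Pauli operator $W$. The second level is the Clifford group, and the third contains $T$ and $CCZ$.

\begin{definition}
For a set $\G$ of diagonal gates, $\mathcal S(\G)$ is the class of $n$-qubit states obtained by discarding $N-n\ge0$ qubits from $C_1UC_2\ket{0^N}$. Here $C_1,C_2$ are Clifford circuits and $U$ is a product of gates from $\G$ acting on arbitrary qubits. Neither $N$ nor the number of gates is restricted.
\end{definition}

Write $e(s)=e^{2\pi is}$ and $\T_\ell=2^{-\ell}\mathbb Z/\mathbb Z$. For $g:\F^N\to\mathbb R/\mathbb Z$ let $\partial_hg(y)=g(y+h)-g(y)$. Following~\cite{TZ}, $g$ has \emph{degree} at most $d$ if any $d+1$ derivatives annihilate it. This property is preserved by sums and affine substitutions. Since $\partial_h^2=-2\partial_h$, it implies that $g-g(0)$ takes values in $\T_d$. It also implies
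\begin{equation}
\label{eq:newton}
g(y)=\sum_{|I|\le d}c_I\prod_{j\in I}y_j,\qquad c_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}g(1_J),
\end{equation}
where the bits $y_j$ are read as integers. Indeed, every function has a unique such expansion over all sets $I$, and $c_I$ is an $|I|$-fold derivative. In particular, every value of $g$ is a fixed integer combination of its values at the points of Hamming weight at most $d$, of which there are at most $(N+1)^d$. We say that $g$ has \emph{monomial degree} at most $d$ whenever Eq.~\ref{eq:newton} holds.

We use the following description, due to Cui, Gottesman and Krishna~\cite{CGK}. The gate $\mathrm{diag}(e(p(y)))$ lies in $\mathcal C_d$ exactly when $p$ has degree at most $d$. It lies in some level exactly when all values of $p-p(0)$ are dyadic rationals. We write $\ket p=2^{-N/2}\sum_ye(p(y))\ket y$.

\begin{lemma}
\label{lem:fix}
If $g:\F^\nu\to\T_\ell$ has monomial degree at most $d$, then the indicator of any set $\{x:g(x)=c\}$ has degree at most $2^\ell d$ over $\F$.
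\end{lemma}

\begin{proof}
Modulo $2^\ell$, the function $2^\ell g$ equals a sum $s(x)$ of monomials of degree at most $d$, with repetitions. By Lucas' theorem, binary digit $j$ of $s(x)$ is $\binom{s(x)}{2^j}$ modulo $2$. This is the elementary symmetric polynomial of degree $2^j$ in the monomials. Multiply the conditions on digits $0,\dots,\ell-1$.
\end{proof}

For any Clifford circuit $C$ we have
\begin{equation}
\label{eq:cliff}
C^\dagger(W_x\otimes I)C=i^{\theta(x)}X^{a(x)}Z^{b(x)},
\end{equation}
where $a,b$ are linear over $\F$ and $\theta$ is an integer polynomial of degree at most two. To see this, conjugate each factor $X_j$ and $Z_j$ of $W_x$ separately and reorder the product.

\begin{lemma}
\label{lem:bias}
Let $\G\subseteq\mathcal C_d$ with $d\ge2$, and let $\rho\in\mathcal S(\G)$. Then $f_\rho(x)=\E_{y\in\F^N}e(q(x,y))$, where $q$ takes values in $\T_d$, has degree at most $d-1$ in $y$ for each $x$, and has monomial degree at most $d$ in $x$ for each $y$.
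\end{lemma}

\begin{proof}
Up to phase, the stabiliser state $C_2\ket{0^N}$ has the form $AU'\ket{+}^{\otimes m}\ket0^{\otimes(N-m)}$, where $U'$ is a diagonal Clifford gate and $A$ is an affine permutation of the basis~\cite{DD}. The gate $A^\dagger UAU'$ is diagonal with a phase of degree at most $d$. Writing $\ket0=H\ket+$, we obtain $C_1UC_2\ket{0^N}=C\ket p$ for a Clifford circuit $C$ and a function $p$ of degree at most $d$. By Eq.~\ref{eq:cliff} we may take
\[
q(x,y)=\theta(x)/4+b(x)\cdot y/2+p(y)-p(y+a(x)),
\]
which has the stated properties.
\end{proof}

\section{Learning states with one diagonal layer}
\label{sec:learn}

The learner knows $\G$ and $n$. It does not know the two Clifford circuits, the positions or number of the diagonal gates, or the number of discarded qubits. Our upper bounds are unconditional. The lower bounds use LPN in the low-noise regime introduced by Alekhnovich~\cite{Ale}, with no restriction on the number of samples.

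\begin{assumption}[Low-noise LPN]
\label{as:lpn}
An LPN sample with secret $s\in\F^k$ is a pair $(u,s\cdot u+z)$, where $u\in\F^k$ is uniform and the independent bit $z$ equals $1$ with probability $k^{-1/2}$. There is $c>0$ such that no family of circuits of size $2^{k^c}$ distinguishes, with advantage $1/5$ for all large $k$, independent samples with a common uniform secret from uniformly random pairs.
\end{assumption}

\begin{theorem}[Classification of diagonal gate sets]
\label{th:main}
Let $\G$ be a finite set of diagonal gates and let $L=\log(1/\gamma)$.
\begin{enumerate}
\item[(a)] If $\G\subseteq\mathcal C_d$, then $\mathcal S(\G)$ is learnable to accuracy $\gamma$ in time $n^{O(L^{b})}$, even from labels with errors up to $\gamma/4$. The exponent $b$ and the implied constant depend only on $d$. For $d=3$ one can take $b=1$.
\item[(b)] Suppose that Assumption~\ref{as:lpn} holds and that $\G$ contains a non-Clifford gate. Then, for every sufficiently small fixed $\gamma$, $\mathcal S(\G)$ is not learnable to accuracy $\gamma$ in time $O(n^{c_0L/\log^3L})$, where $c_0>0$ is an absolute constant.
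\item[(c)] Suppose that Assumption~\ref{as:lpn} holds and that some gate of $\G$ lies outside the Clifford hierarchy. Then, for some $c_1>0$, $\mathcal S(\G)$ is not learnable to accuracy $1/8$ in time $2^{n^{c_1}}$.
\end{enumerate}
\end{theorem}

When all the gates are Clifford, $\mathcal S(\G)$ consists of pure and mixed stabiliser states, and polynomial time suffices at every accuracy~\cite{Roc}. Under Assumption~\ref{as:lpn}, the time needed at inverse-polynomial accuracy is therefore polynomial for Clifford gates, quasi-polynomial but not polynomial in the rest of the hierarchy, and $2^{n^{\Omega(1)}}$ outside it.

\begin{theorem}[States with $t$ $T$ gates]
\label{th:t}
The states prepared from $\ket{0\cdots0}$ by Clifford gates and at most $t\ge1$ $T$ gates, in any order, are learnable to accuracy $\gamma$ in time $n^{O(t)}\mathrm{poly}(1/\gamma)$. Under Assumption~\ref{as:lpn} there is $c_2>0$ such that, for every sufficiently large fixed $t$, they are not learnable to accuracy $2^{-t}$ in time $O(n^{c_2t})$.
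\end{theorem}

We prove Theorem~\ref{th:main}(a) by showing that the averages in Lemma~\ref{lem:bias} are peelable. We fix the values of $q(x,\cdot)$ on a subspace, which is a low-degree condition on $x$ while the subspace is small. If this does not determine $f_\rho(x)$ approximately, we can enlarge the subspace so that the average over it jumps. The main step is to bound the number of jumps independently of $N$.

Fix $\ell$ and a chain of subspaces $V_0\subseteq\dots\subseteq V_K$ of a finite $\F$-vector space $V$. For $g:V\to\T_\ell$ let
\[
\Delta_k(g)=\E_{y\in V_k}e(g(y))-\E_{y\in V_{k-1}}e(g(y)).
\]
For the induction we need to treat a whole group of polynomials at once.

\begin{lemma}[Few jumps]
\label{lem:jumps}
Let $\Lambda\ge1$, and let $\Gamma$ be an additive group of at most $2^\Lambda$ functions $V\to\T_\ell$ of degree at most $d$. Call $k\in[K]$ a \emph{jump} of $(\Gamma,\Lambda)$ if $|\Delta_k(g)|\ge2^{-\Lambda}$ for some $g\in\Gamma$. The number of jumps is $O(\Lambda^{a_d})$, where $a_1=1$ and $a_d=(2d+1)a_{d-1}$. The implied constant depends only on $d$ and $\ell$.
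\end{lemma}

Two ingredients of the proof are known. Bogdanov and Viola expressed a biased polynomial through its derivatives~\cite{BV}, and Bhowmick and Lovett drew the directions from a small random subspace~\cite{BL}. Controlling averages by reduction to lower complexity is also reminiscent of Walsh's ergodic theorem~\cite{Wal}.

\begin{proof}
Let $J_d(\Lambda)$ be the supremum of the number of jumps over all spaces, chains and groups. Constants have no jumps, so $J_0=0$. The lemma follows by induction once we show that, for $d\ge1$,
\begin{equation}
\label{eq:rec}
J_d(\Lambda)\le\Lambda+2J_{d-1}(\Lambda')\quad\text{for some }\Lambda'=O(\Lambda^{2d+1}).
\end{equation}

\emph{New and old jumps.} For each jump $k$ choose $g_k\in\Gamma$ with $|\Delta_k(g_k)|\ge2^{-\Lambda}$. Then choose $U_k\in\{V_{k-1},V_k\}$ such that $\alpha_k=\E_{y\in U_k}e(g_k(y))$ has modulus at least $2^{-\Lambda-1}$. Call $k$ \emph{new} if $g_k$ is outside the group generated by the $g_j$ with $j>k$, and \emph{old} otherwise. As $k$ decreases, each new jump at least doubles this group. Hence the set $\mathcal N$ of new jumps has at most $\Lambda$ elements. For every old jump $k$ we can write
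\[
g_k=-\sum_{j\in\mathcal N,\ j>k}m_{kj}\,g_j,\qquad 0\le m_{kj}<2^\ell .
\]

\emph{Lowering the degree.} Since $U_j$ is a subspace,
\begin{equation}
\label{eq:deriv}
\E_{h\in U_j}e(\partial_hg_j(y))=\alpha_j\,e(-g_j(y))\qquad\text{for all }y\in U_j .
\end{equation}
If $j>k$ then $V_k\subseteq V_{j-1}\subseteq U_j$, so this identity holds throughout $V_k$. Let $\mathcal H$ be the vector space of tuples $h=(h_{j,r})$ with $j\in\mathcal N$, $r\in[2^\ell]$ and $h_{j,r}\in U_j$. For an old jump $k$ define
\[
G_{k,h}=\sum_{j\in\mathcal N,\ j>k}\ \sum_{r=1}^{m_{kj}}\partial_{h_{j,r}}g_j ,
\]
which has degree at most $d-1$. Multiplying copies of Eq.~\ref{eq:deriv} gives
\[
\E_{h\in\mathcal H}e(G_{k,h}(y))=e(g_k(y))\prod_{j\in\mathcal N,\ j>k}\alpha_j^{m_{kj}}\qquad\text{for all }y\in V_k .
\]
Average this over $V_k$ and over $V_{k-1}$, and subtract. We obtain $|\E_h\Delta_k(G_{k,h})|\ge3\xi$, where
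\[
\xi=\tfrac13\,2^{-\Lambda-2^\ell\Lambda(\Lambda+1)} .
\]
Call $h$ \emph{good for $k$} if $|\Delta_k(G_{k,h})|\ge\xi$. Because $|\Delta_k|\le2$, a fraction at least $\xi$ of $\mathcal H$ is good for $k$.

\emph{Keeping the group small.} Let $s=\lceil\log(4/\xi)\rceil=O(\Lambda^2)$, and let $\phi:\F^s\to\mathcal H$ be a uniformly random linear map. The images of the non-zero vectors are uniform and pairwise independent. By Chebyshev's inequality, the probability that none is good for a given old jump is at most $1/((2^s-1)\xi)\le1/2$. We can therefore fix $\phi$ so that at least half of the old jumps have a good tuple in its image.

Let $\Gamma'$ be generated by the functions $\partial_{\phi(u)_{j,r}}g_j$ with $u\in\F^s$, $j\in\mathcal N$ and $r\in[2^\ell]$. Its elements have degree at most $d-1$, and it contains every $G_{k,\phi(u)}$. For fixed $j$, $r$ and $y$, the map
\[
u\mapsto g_j(y+\phi(u)_{j,r})-g_j(y)
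\]
has degree at most $d$. By Eq.~\ref{eq:newton}, whose integer coefficients do not depend on $y$, the generators with $u$ of weight at most $d$ already generate $\Gamma'$. Each has order at most $2^\ell$, so
\[
\log|\Gamma'|\le\ell\,2^\ell\Lambda\,(s+1)^d=O(\Lambda^{2d+1}).
\]
Let $\Lambda'$ be the larger of this bound and $\log(1/\xi)$. At least half of the old jumps are jumps of $(\Gamma',\Lambda')$, which proves Eq.~\ref{eq:rec}.
\end{proof}

\begin{theorem}[Biases are peelable]
\label{th:peel}
Let $q:\F^\nu\times\F^N\to\T_\ell$ have degree at most $d$ in $y$ for each $x$, and monomial degree at most $d'$ in $x$ for each $y$. Then $f(x)=\E_ye(q(x,y))$ is $(D,\gamma)$-peelable with $D=O(d'\log^{d\,a_d}(1/\gamma))$. The implied constant depends only on $d$ and $\ell$.
\end{theorem}

\begin{proof}
Given a non-empty set $\Omega$, we construct subspaces $V_k\subseteq\F^N$ of dimension $k$ and functions $g_k:V_k\to\T_\ell$ such that
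\[
\Omega_k=\{x\in\Omega:\ q(x,\cdot)=g_k\text{ on }V_k\}
\]
is non-empty. Begin with $V_0=\{0\}$ and $g_0(0)=q(x,0)$ for any $x\in\Omega$.

Let $v_k$ be the average of $e(g_k)$ over $V_k$, and stop if $|f(x)-v_k|\le\gamma$ for all $x\in\Omega_k$. Otherwise take $x\in\Omega_k$ for which this fails. The number $f(x)$ is the mean of the averages of $e(q(x,\cdot))$ over the cosets of $V_k$. So the average over some coset $y+V_k$, necessarily with $y\notin V_k$, differs from $v_k$ by more than $\gamma$. Put $V_{k+1}=V_k\cup(y+V_k)$ and let $g_{k+1}$ be the restriction of $q(x,\cdot)$ to $V_{k+1}$. Then $x\in\Omega_{k+1}$, the function $g_{k+1}$ extends $g_k$, and $|v_{k+1}-v_k|>\gamma/2$.

Suppose that the construction stops at step $K$. The function $g_K$ has degree at most $d$ and satisfies $|\Delta_k(g_K)|>\gamma/2$ for every $k\in[K]$. Apply Lemma~\ref{lem:jumps} to the group that it generates, with $\Lambda=\max\{\ell,\log(2/\gamma)\}$. This gives $K=O(\log^{a_d}(1/\gamma))$.

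By Eq.~\ref{eq:newton}, applied in a basis of $V_K$, agreement of $q(x,\cdot)$ with $g_K$ is equivalent to agreement at $(K+1)^d$ or fewer fixed points. By Lemma~\ref{lem:fix}, the indicator $P(x)$ of this event has degree at most $2^\ell d'(K+1)^d$. The pair $(P,v_K)$ is as required.
\end{proof}

Taking $x$ to be the coefficient vector of a polynomial over $\F$ gives the structure theorem stated in the abstract. A related, non-quantitative theorem of Blatter, Draisma and Rupniewski describes every restriction-closed property of tensors over a finite field by finitely many forbidden restrictions~\cite{BDR}. The bias of a general polynomial is not monotone under restriction.

Lemma~\ref{lem:bias}, Theorem~\ref{th:peel} and Lemma~\ref{lem:learn}, used with $\gamma/4$ in place of $\gamma$, prove Theorem~\ref{th:main}(a) with $b=(d-1)a_{d-1}$. The better exponent at the third level comes from a direct argument.

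\begin{lemma}
If $\G\subseteq\mathcal C_3$ and $\rho\in\mathcal S(\G)$, then $f_\rho$ is $(O(\log(1/\gamma)),\gamma)$-peelable.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:bias} write $q(x,y)=q(x,0)+Q_x(y)/4$ with $Q_x(y)\in\mathbb Z_4$. Then $Q_x(y+y')=Q_x(y)+Q_x(y')+2B_x(y,y')$ for a symmetric bilinear form $B_x$ over $\F$. For a subspace $V$ of dimension $k$ put
\[
G_V(x)=(1+i)^{-k}\sum_{y\in V}i^{Q_x(y)} .
\]
Suppose that $B_x$ has rank $r$ on $V$. The sum factors into a sum over the radical of $V$, where $Q_x$ is additive, and a sum over a complement. The first factor is $2^{k-r}$ if $Q_x$ vanishes on the radical, and $0$ otherwise. The second is a Gaussian integer of squared modulus $2^r$. Hence $G_V(x)$ is either $0$ or a unit of $\mathbb Z[i]$ times $(1+i)^{k-r}$, and it is a unit exactly when $r=k$.

For fixed $y$, the value $Q_x(y)$ is congruent modulo $4$ to a sum of monomials $m_j(x)$ of degree at most three. Thus $i^{Q_x(y)}=\prod_j(1+(i-1)m_j(x))$, and in this product the coefficient of a monomial of degree $w$ is divisible by $(1+i)^{\lceil w/3\rceil}$. The coefficients of $G_V$ are Gaussian integers because its values are, and those of degree at least $3(k+4)$ are therefore divisible by $4$. By Lemma~\ref{lem:fix}, applied to the real and imaginary parts, fixing $G_V(x)$ modulo $4$ is a condition of degree $O(k+1)$.

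Now let $\Omega$ be given and let $R=\lceil2\log(1/\gamma)\rceil$. We shrink $\Omega$ by at most three conditions, each of degree $O(R)$. First fix $q(x,0)$ to a value that occurs. Let $x_0$ be a remaining point at which the rank $r$ of $B_x$ on $\F^N$ is largest.

A symmetric form splits into its radical and non-degenerate blocks of dimension one or two. So if $r\ge R$, there is a subspace $V$ of dimension $R$ or $R+1$ on which $B_{x_0}$ is non-degenerate. Impose $G_V(x)\equiv G_V(x_0)$ modulo $4$. Every remaining $B_x$ has rank at least $R$, and hence $|f_\rho(x)|\le2^{-R/2}\le\gamma$.

If $r<R$, impose the same condition for a subspace $V$ of dimension $r$ on which $B_{x_0}$ is non-degenerate. This fixes the unit $G_V(x)$. By maximality of $r$, the space $V$ is a complement of the radical of every remaining $B_x$. Therefore $f_\rho(x)$ equals one fixed number if $Q_x$ vanishes on that radical, and equals $0$ otherwise. If the second case never occurs, we are done.

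If it occurs at $x_1$, extend $V$ to $V'$ by one vector of the radical of $B_{x_1}$ at which $Q_{x_1}\ne0$. Impose $G_{V'}(x)\equiv0$ modulo $4$, which holds at $x_1$. For every remaining $x$ the rank on $V'$ is $r$, so $G_{V'}(x)$ is $0$ or a unit times $1+i$, and must be $0$. The radical of $V'$ is orthogonal to $V$, so it lies in the radical of $B_x$. It follows that $f_\rho(x)=0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:t}]
A $T$ gate commutes with a subgroup of index at most two of any Pauli stabiliser group. The state therefore has the form $C(\ket\chi\otimes\ket{0\cdots0})$, with $C$ Clifford and $\ket\chi$ on at most $t$ qubits (see also~\cite{GIKL,LOH}). Split $a=(a',a'')$ and $b=(b',b'')$ in Eq.~\ref{eq:cliff} accordingly. Then $f_\rho(x)=0$ if $a''(x)\ne0$, and otherwise $f_\rho(x)=i^{\theta(x)}\bra\chi X^{a'(x)}Z^{b'(x)}\ket\chi$.

If some coordinate of $a''$ is non-zero somewhere on $\Omega$, take it as $P$. If not, fix $a'(x)$, $b'(x)$ and $\theta(x)$ modulo $4$ to their values at a point of $\Omega$. Thus $f_\rho$ is $(2t+8,0)$-peelable, and Lemma~\ref{lem:learn} applies.
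\end{proof}

\section{Hardness of learning}
\label{sec:hard}

We follow the method of Kearns and Valiant, in which a learner is made to decrypt~\cite{KV}. The difficulty here is that the reduction must supply \emph{exact} expectation values without knowing the LPN noise. We therefore build states whose expectation values are unchanged by a few errors.

\begin{definition}
A \emph{gadget} of length $m$, radius $r$ and gap $\lambda>0$ is a state $\sigma$ together with commuting Hermitian Pauli operators $R_0,\dots,R_m$, with the following property. There are numbers $v_0,v_1$ with $|v_0-v_1|\ge\lambda$ such that
\[
g(z)=\Tr(\sigma R_0R_1^{z_1}\cdots R_m^{z_m})
\]
equals $v_\beta$ whenever $z$ is within Hamming distance $r$ of $(\beta,\dots,\beta)$, for $\beta\in\{0,1\}$.
\end{definition}

Given a gadget and $s\in\F^k$, append $1+m+mk$ qubits in the state $\ket0$, labelled $0$, $i$ and $(i,j)$ for $i\in[m]$ and $j\in[k]$. A Clifford circuit copies the eigenvalue bit of $R_i$ to qubit $i$, for $0\le i\le m$, and then adds $s_j$ times qubit $i$ to qubit $(i,j)$. Call the result $\rho_s$. We only measure the new qubits, so the original ones may be kept or discarded.

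\begin{lemma}
\label{lem:red}
Suppose that an algorithm learns the $n$-qubit states $\rho_s$ to accuracy $\gamma<\lambda/2$ in $\tau$ steps when $\varepsilon=\delta=1/10$, and that $(\tau+1)(m/\sqrt k)^{r+1}\le1/10$. Then a circuit of size $\mathrm{poly}(\tau,n)$ distinguishes LPN samples from uniform pairs with advantage $1/5$.
\end{lemma}

\begin{proof}
To make one example, take $m$ fresh pairs $(u_i,w_i)$ and a random bit $\beta$. Use the Pauli operator
\[
Z_0\prod_iZ_i^{w_i+\beta}\prod_{i,j}Z_{(i,j)}^{u_{i,j}}
\]
with the label $v_\beta$. The digits of $v_0,v_1$ that the learner can read are built into the circuit. Run the learner for $\tau$ steps on such examples. Then make one more example, guess its bit $\beta$ by choosing the $v_\beta$ nearest to the prediction, and accept if the guess is right.

On $\rho_s$ the displayed operator has expectation $g(z)$, where $z_i=w_i+s\cdot u_i+\beta$. For LPN samples, $z$ differs from $(\beta,\dots,\beta)$ in more than $r$ places with probability at most $(m/\sqrt k)^{r+1}$. So with probability at least $9/10$ all labels, including the last, are exactly right. With true labels the prediction is within $\gamma$ with probability at least $8/10$. Hence we accept with probability at least $7/10$. For uniform pairs the last operator is independent of its bit $\beta$, and we accept with probability $1/2$.
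\end{proof}

For a fixed gadget we have $n=\Theta(k)$ even if nothing is discarded. Under Assumption~\ref{as:lpn} this gives the following consequence.
\begin{quote}
$(\ast)$ Let a class be closed under appending $\ket0$ and applying Clifford circuits. If it contains a gadget of radius $r$ and gap greater than $2\gamma$, then it is not learnable to accuracy $\gamma$ in time $O(n^{r/2})$.
\end{quote}
For $(\ast)$ it is enough that LPN be hard for circuits of polynomial size.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:t}]
Let $m=2^j-1$. The majority of $v\in\F^m$ is the top binary digit of its Hamming weight. Full adders compute it with XOR gates and $A\le m$ AND gates. Introduce a variable $w_l$ for the output of AND gate $l$. Its inputs $\alpha_l,\alpha'_l$ are linear in $v$ and the earlier variables $w$, and the output $o$ of the circuit is linear in $(v,w)$. With further variables $u\in\F^m$ and $w'\in\F^A$, put
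\[
B=u\cdot v+\sum_{l}w'_l(w_l+\alpha_l\alpha'_l)+o .
\]
Prepare the uniform superposition of all the variables and compute $B$ into a fresh qubit, without erasing the workspace. This takes $m+2A$ Toffoli gates, and hence at most $21m$ $T$ gates.

Let $R_0$ be $Z$ on the qubit holding $B$, and let $R_i$ be $Z$ on the qubit holding $u_i$. In $g(z)=\E(-1)^{B+z\cdot u}$, the average over $u$ forces $v=z$, and the average over $w'$ forces $w$ to be correct. Therefore $g(z)=2^{-m-A}(-1)^{\mathrm{MAJ}(z)}$. This gadget has radius $(m-1)/2$ and gap at least $2^{1-2m}$. Choose the largest such $m$ with $21m\le t$ and apply $(\ast)$.
\end{proof}

For lower bounds at constant accuracy, the gap must stay constant as the radius grows. We obtain such gadgets from a simpler object. A \emph{ramp} of size $M$ is a state $\sigma$ with commuting Hermitian Pauli operators $P_1,\dots,P_M$ such that, for some $\kappa\ge1$,
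\[
\Tr\Big(\sigma\prod_{l\in J}P_l\Big)=1-\kappa\frac{|J|}{M}\qquad\text{for all }J\subseteq[M].
\]

\begin{lemma}
\label{lem:ramp}
For every $r\ge1$ there is a power of two $M$ such that the state of any ramp of size $M$ carries a gadget of length $4r^2$, radius $r$ and gap greater than $1/4$.
\end{lemma}

\begin{proof}
Let $m=4r^2$. We first use Markov's inequality, as in~\cite{NS}. If $F$ is a real polynomial of degree at most $r$, then on $[0,m]$ we have $\max|F'|\le(2r^2/m)\max|F|=\frac12\max|F|$. Every point of this interval is within distance $1$ of an odd integer $a\in[m]$, so $|F(0)|\le2\max_{a\text{ odd}}|F(a)|$. By linear programming duality there are rational numbers $\mu_a$, indexed by the odd $a\in[m]$, such that $\sum_a|\mu_a|\le2$ and $\sum_a\mu_aF(a)=F(0)$ for every such $F$. Define
\[
g_0(z)=\sum_a\mu_a\E_{S\subseteq[m],\,|S|=a}(-1)^{\sum_{i\in S}z_i}.
\]
If $z$ has weight $w$, the inner average is $\binom mw^{-1}\sum_j(-1)^j\binom aj\binom{m-a}{w-j}$. This is a polynomial in $a$ of degree at most $w$, with value $1$ at $a=0$. Hence $g_0=1$ within distance $r$ of $0^m$. Since every $a$ is odd, $g_0=-1$ within distance $r$ of $1^m$.

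The Fourier coefficients of $g_0$ are rational, and their moduli sum to at most $2$. Choose a positive integer $E$ such that the coefficients of $Eg_0$ are even integers, and a power of two $M$ with $2E\le M<4E$. Padding with cancelling pairs $+1,-1$, we can write $Eg_0(z)=\sum_{l=1}^M(-1)^{A_l(z)}$ with affine functions $A_l:\F^m\to\F$.

The operator $\prod_lP_l^{A_l(z)}$ has the form $R_0R_1^{z_1}\cdots R_m^{z_m}$, where each $R_i$ is a product of some of the $P_l$. Its expectation is $1-\frac\kappa2\big(1-\frac EMg_0(z)\big)$. The gap is $\kappa E/M>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b) and (c)]
Let $\mathrm{diag}(e(p))\in\G$ be non-Clifford, normalised so that $p(0)=0$. For any affine maps $A_l$, the state $\ket{\sum_lp\circ A_l}\otimes\ket{0\cdots0}$ lies in $\mathcal S(\G)$. Indeed, we can compute each $A_l(y)$ into fresh qubits, apply the gate there, and uncompute. Call the phases $\sum_lp\circ A_l$, up to additive constants, \emph{available}.

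\emph{A gate outside the hierarchy.} Here some value $\vartheta=p(y^*)$ is not dyadic. For a bit $u$ we have $p(uy^*)=\vartheta u$, and replacing $u$ by $1-u$ reverses the sign. So $\vartheta$ times any integer combination of affine Boolean functions is available. The identity
\[
2^jy_0y_1\cdots y_j=\sum_{\emptyset\ne S\subseteq\{0,\dots,j\}}(-1)^{|S|-1}\bigoplus_{i\in S}y_i
\]
shows that a product of $j+1$ affine Boolean functions is available with any coefficient that is an integer multiple of $2^j\vartheta$. Since $2^j\vartheta\ne0$ modulo $1$, some such multiple $\varphi$ lies in $[1/4,3/4]$ modulo $1$.

Take a register $w\in\F^j$ and $M=2^j$ further bits $u_l$, indexed by $l\in\F^j$. The phase $\varphi\sum_lu_l\,1[w=l]$ is available. Let $P_l$ be $X$ on the qubit $u_l$. For a fixed $w$, the expectation of $\prod_{l\in J}P_l$ is $\cos2\pi\varphi$ if $w\in J$, and $1$ otherwise. This is a ramp with $\kappa=1-\cos2\pi\varphi\ge1$. By Lemma~\ref{lem:ramp} and $(\ast)$, no polynomial running time achieves accuracy $1/8$. This proves (b) for such a gate.

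For (c), let $r=\lfloor k^{1/8}\rfloor$ and discard the original qubits of the gadget. For large $k$ we have $n=1+m+mk\le k^2$ and $m/\sqrt k\le1/2$. If $2c_1<\min\{c,1/8\}$, a learner running in time $2^{n^{c_1}}$ would satisfy the hypothesis of Lemma~\ref{lem:red} and contradict Assumption~\ref{as:lpn}.

\emph{A gate inside the hierarchy.} Here $p$ has degree exactly $d\ge3$, and $-p=(2^d-1)p$ is available. A $d$-fold derivative of $p$ is constant and is additive in each direction. So $\partial_{h_1}\cdots\partial_{h_d}p=1/2$ for some $h_1,\dots,h_d$. For bits $u_1,u_2,u_3$ it follows that
\[
\partial_{u_1h_1}\partial_{u_2h_2}\partial_{u_3h_3}\partial_{h_4}\cdots\partial_{h_d}\,p(0)=u_1u_2u_3/2 .
\]
The left side is a signed sum of values of $p$ at affine functions of $u$. Hence one half of any cubic polynomial over $\F$ is available. Given quadratic polynomials $B_0,\dots,B_m$ in variables $y$, prepare the phase $\frac12\sum_iu_iB_i(y)$ and let $R_i$ be $X$ on the qubit $u_i$. Then $g(z)=\E_y(-1)^{B_0(y)+\sum_{i\ge1}z_iB_i(y)}$.

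Let $m$ be odd. Sinha and Thathachar constructed branching programs for the majority of $m$ bits with $S=O(m\log^3m)$ nodes~\cite{ST}. As in~\cite{IK}, we express such a program as a triangular linear system. Number the nodes in topological order, with start node $1$ and accepting node $S$. Let the affine function $A_{lj}(z)$ indicate that the program moves from node $l$ to node $j$. The equations $w_1=1$ and $w_j=\sum_{l<j}A_{lj}(z)w_l$ for $j>1$ have a unique solution, in which $w_S=\mathrm{MAJ}(z)$. The polynomial
\[
w_S+w'_1(w_1+1)+\sum_{j>1}w'_j\Big(w_j+\sum_{l<j}A_{lj}(z)w_l\Big)
\]
is affine in $z$ and quadratic in $y=(w,w')$, so it defines suitable $B_0,\dots,B_m$. Averaging first over $w'$ gives $g(z)=2^{-S}(-1)^{\mathrm{MAJ}(z)}$. For small $\gamma$ we can choose $m=\Theta(L/\log^3L)$ with $S<L$. The gadget has radius $(m-1)/2$ and gap greater than $2\gamma$, so $(\ast)$ proves (b).
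\end{proof}

The bound $2^{n^{c_1}}$ uses the freedom to discard an unlimited number of qubits. The failure of polynomial time does not. Every hard instance obtained through $(\ast)$ is a pure state prepared with a number of non-Clifford gates that is independent of $n$.

Finally, Theorem~\ref{th:main}(a) cannot be extended to all gates of the hierarchy unless Assumption~\ref{as:lpn} fails.

\begin{theorem}
\label{th:third}
Under Assumption~\ref{as:lpn}, the states $U\ket{0^n}$ with $U\in\mathcal C_3$ are not learnable to accuracy $1/8$ in polynomial time.
\end{theorem}

\begin{proof}
The third level is closed under tensoring with the identity and under multiplication by Clifford gates on either side. By Lemma~\ref{lem:ramp} and $(\ast)$, it suffices to find ramps of every size $2^j$. We use a permutation gate of the kind constructed by He, Robitaille and Tan~\cite{HRT}, and verify the properties that we need.

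Index the qubits by the non-empty sets $S\subseteq[j]$. In the ring $\F[t_1,\dots,t_j]/(t_1^2,\dots,t_j^2)$ write $t_S=\prod_{i\in S}t_i$, and define $\pi$ by
\[
1+\sum_S\pi(y)_S\,t_S=\prod_S(1+y_St_S).
\]
Thus $\pi(y)_S=\sum_{\mathcal P}\prod_{B\in\mathcal P}y_B$, summed over the partitions $\mathcal P$ of $S$. The moment--cumulant formula inverts this relation:
\[
y_S=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\pi(y)_B .
\]
Modulo $2$, only partitions with at most two blocks contribute. So $\pi$ is a bijection with a quadratic inverse, and the gate $U:\ket y\mapsto\ket{\pi(y)}$ conjugates each $Z_S$ to a diagonal Clifford gate. Flipping $y_S$ multiplies the product above by $1+t_S$, which is an affine operation on $\pi(y)$. So $U$ also conjugates each $X_S$ to a Clifford gate, and $U\in\mathcal C_3$.

Apply $U$ with the singleton qubits in $\ket+$ and the others in $\ket0$. The output is the uniform superposition, over $w\in\F^j$, of the strings listing all non-constant monomials in $w$. For each $l\in\F^j$, the indicator $1[w=l]$ is an affine function of this string. Hence $(-1)^{1[w=l]}$ is the eigenvalue of a signed product $P_l$ of $Z$ operators. These operators form a ramp with $\kappa=2$.
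\end{proof}

\section{Conclusion}
\label{sec:conc}

For one layer of diagonal gates from a fixed finite set, the classical estimation of Pauli expectation values is efficient in the circuit size whichever gates are used. Learning depends on the gates. It takes quasi-polynomial time inside the Clifford hierarchy and, under Assumption~\ref{as:lpn}, cannot be done in that time outside it. Under the same assumption, states with $O(\log n)$ $T$ gates cannot be PAC-learned in polynomial time, although they can be simulated and can be learned from copies. The hard states in Theorem~\ref{th:third} are uniform superpositions of a number of basis states that is independent of $n$. They are therefore computationally tractable in the sense of Van den Nest~\cite{VdN}, which gives a conditional negative answer to the question about such states in~\cite{Roc}.

Several questions remain. For $d\ge4$ the exponent $b$ that we obtain is large, and we do not know whether $b=1$ is possible. Our hypotheses are decision lists, and it is open when they can be replaced by quantum states. Finally, what happens with two diagonal layers separated by a Clifford circuit? Lemma~\ref{lem:bias} no longer applies, and we know of no large ramps at any constant $T$-depth, so the question is open even for $T$-depth two.

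\end{document}
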